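# Local polynomial maximum likelihood estimation for extreme-value indices above −1

Claude

*Autonomous unpublished manuscript*

## Abstract

Beirlant and Goegebeur (2004) studied the asymptotic normality of the local polynomial maximum likelihood estimator of a conditional extreme-value index $\gamma(x)>0$, and left the other domains of attraction open. We obtain limit distributions for every $\gamma(x)>-1$, with several covariates and an estimated polynomial threshold. The generalized Pareto likelihood is maximized over a compact set. We assume a second order condition uniformly over the smoothing window, and approximation errors of order at most $k^{-1/2}$, where $k$ is the local number of exceedances.

For $\gamma(x)>-1/2$ the limit is normal. For $-1<\gamma(x)\le-1/2$ the original parametrization can lose the rate $\sqrt k$, and we restore it by fitting a polynomial to the endpoint instead of the scale. Below $-1/2$ the limit is then normal, with a bias determined by a best one-sided polynomial approximation of the endpoint. At $-1/2$ it involves a Poisson process, and is normal only if the endpoint is undersmoothed.

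## 1 Introduction

Let $F$ be a distribution function with tail quantile function $U(v)=\inf\{z:F(z)\ge1-1/v\}$. It has extreme-value index $\gamma\in\mathbb R$ if, for some positive function $a$,

$$\frac{U(ve^s)-U(v)}{a(v)}\to H_\gamma(s):=\int_0^se^{\gamma z}\,dz,\qquad v\to\infty. \tag{1}$$

Pareto-type distributions have $\gamma>0$, and distributions with $\gamma<0$ have a finite right endpoint. Under (1), excesses over a high threshold approximately follow the generalized Pareto distribution (GPD), with density

$$g(y;\sigma,\gamma)=\sigma^{-1}(1+\gamma y/\sigma)^{-1/\gamma-1},\qquad y\ge0,\ \sigma+\gamma y>0 \tag{2}$$

(Pickands, 1975).

For a random sample, maximum likelihood based on (2) is well understood. Smith (1987) and Drees et al. (2004) treat $\gamma>-1/2$, and Dombry et al. (2023) study the global maximizer in that range. Smith (1985) showed that for $\gamma\le-1/2$ the endpoint is estimated faster than the shape. Zhou (2009, 2010) obtained consistency and asymptotic normality of the index estimator for all $\gamma>-1$, and inconsistency for $\gamma<-1$.

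With covariates the theory is less complete. Davison and Smith (1990) introduced parametric GPD regression, and Hall and Tajvidi (2000) used local likelihood. Beirlant and Goegebeur (2004) gave consistency and asymptotic normality for a root of the local polynomial likelihood equations. They took $\gamma(x)>0$, one covariate, and a deterministic threshold that is constant over the window. They proposed the extension to $\gamma(x)\le0$ as a problem.

Later work covers parts of this problem. The Pickands-type estimators of Daouia et al. (2013) and the moment estimator of Stupfler (2013) allow any sign of $\gamma(x)$, but they are locally constant. This is costly when the endpoint moves with $x$. Li and Peng (2026) develop inference for a kernel Hill estimator, with a positive index. The closest likelihood result is that of Yoshida (2023) for additive spline models. It uses a deterministic threshold and an index of constant sign that stays above $-1/2$.

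We treat the range $\gamma(x)>-1$, under a locally uniform second order condition and with approximation errors no larger in order than the standard deviation. The non-regular case does not reduce to its counterpart for random samples. A polynomial only approximates the endpoint, and the likelihood forces it to lie above the data. This one-sided error enters the limit distribution of the index estimator. Related constraints and Poisson limits occur in estimation of the boundary itself (Knight, 2001; Hall and Van Keilegom, 2009; Jirak et al., 2014).

Section 2 defines the estimator and Section 3 states the limit theorems. Section 4 verifies their conditions for explicit bandwidths and thresholds, and Section 5 gives examples. The proofs are in the appendices.

## 2 Local polynomial maximum likelihood estimation for the GPD

Let $Z_1,\dots,Z_n$ be independent responses at fixed points $x_i\in\mathbb R^d$, with tail quantile functions $U(\cdot\,;x_i)$ and indices $\gamma(x_i)$. The design and the distributions may depend on $n$.

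For a point $x$, a bandwidth $h$ and a kernel $K$ supported on a set $T$, put $t_i=(x_i-x)/h$ and $K_i=K(t_i)$. Number the observations so that $K_i>0$ exactly for $i\le m$, and discard the others. Let $\mathcal P$ be the space of polynomials in $t$ of total degree at most $p$, and let $\|\cdot\|$ be the supremum norm on $T$.

The threshold is a polynomial $\hat u\in\mathcal P$, which may depend on the data. Put
$$I=\{i:Z_i>\hat u(t_i)\},\qquad Y_i=Z_i-\hat u(t_i).$$
We use two parametrizations $\theta=(\theta_1,\theta_2)$ of (2):

* the *scale form* $\theta=(\sigma,\gamma)$;
* for $\gamma<0$, the *endpoint form* $\theta=(\omega,\gamma)$, where $\sigma=-\gamma\omega$.

Write $\ell(y;\theta)$ for the log density, taking $g(y;\sigma,-1)=1/\sigma$ on $[0,\sigma]$. The estimator $\hat\theta=(\hat\theta_1,\hat\gamma)$ is any global maximizer of

$$L(\theta)=\sum_{i\in I}K_i\,\ell\big(Y_i;\theta(t_i)\big),\qquad\theta\in\mathcal P^2, \tag{3}$$

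subject to
$$-1\le\theta_2(t)\le\Gamma,\qquad 2^{-1-|\Gamma|}\le\sigma(t)/Y_{\rm med}\le2^{1+|\Gamma|}\qquad(t\in T).$$
Here $Y_{\rm med}$ is the median of the excesses and $\Gamma$ is a constant, negative in the endpoint form. The value $\hat\gamma(0)$ estimates $\gamma(x)$, and the coefficient of $t^j$ estimates $h^{|j|}\partial^j\gamma(x)/j!$. With a constant threshold and the scale form, (3) is the criterion of Beirlant and Goegebeur.

The results below extend their work and that of Yoshida (2023) in three respects: (i) the index may take any value above $-1$ and may change sign in the window; (ii) the threshold may be estimated from the same data; (iii) the effect of smoothing the endpoint is found explicitly in the non-regular range.

## 3 Consistency and asymptotic distribution

Put $\gamma_n(t)=\gamma(x+ht)$. The conditions involve a deterministic threshold $u_n\in\mathcal P$ and positive deterministic functions $\sigma_n,\pi_n$ on $T$. These are the nominal scale and exceedance probability at $u_n$. Define $a_n=\sigma_n(0)$, $k=m\pi_n(0)$ and

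$$Q_n(t,s)=\frac{U(e^s/\pi_n(t);x+ht)-u_n(t)}{\sigma_n(t)},\qquad(t,s)\in\mathcal D_n:=T\times[-1,2\log k].$$

Let $\theta_n=(\theta_{n1},\gamma_n)$ be $(\sigma_n,\gamma_n)$ written in the chosen form.

**C.1.** $T$ is compact and convex, contains $0$ and has nonempty interior. $K$ is continuous on $T$ and positive in its interior. The empirical distribution of $t_1,\dots,t_m$ converges weakly to the uniform distribution $\mu$ on $T$.

**C.2.** $k\to\infty$ and $\pi_n(0)\to0$. Uniformly on $T$, $\gamma_n\to\gamma_0\in(-1,\Gamma)$, $\sigma_n/a_n\to1$ and $\pi_n/\pi_n(0)\to\lambda$, where $\lambda$ is continuous and positive.

**C.3.** For every $\varepsilon>0$, $\ \sup_{\mathcal D_n}e^{-(\gamma_0+\varepsilon)_+s}\,|Q_n(t,s)-H_{\gamma_0}(s)|\to0$.

**C.4.** $\|\hat u-u_n\|=o_P(a_n)$.

**C.5.** The functions $r_n(t,s)=\sqrt k\,e^{-\gamma_n(t)s}\{Q_n(t,s)-H_{\gamma_n(t)}(s)\}$ converge locally uniformly on $T\times[-1,\infty)$ to a continuous function $r$. For every $\varepsilon>0$, $\ \sup_{\mathcal D_n}e^{-\varepsilon s}|r_n|=O(1)$.

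**C.6.** $\|\hat u-u_n\|=O_P(a_n/\sqrt k)$.

**C.7.** There are $P_n\in\mathcal P^2$ and a continuous $b=(b_1,b_2)$ such that $\sqrt k\{(\theta_{n1}/\theta_{n1}(0),\gamma_n)-P_n\}\to b$ uniformly on $T$.

**C.8.** If $\gamma_0\le-1/2$, then $\|\gamma_n-\gamma_0\|\log k\to0$.

Conditions C.3 and C.5 are versions, uniform over the window, of the weighted inequalities associated with the usual first and second order conditions (de Haan and Ferreira, 2006, Theorem B.2.18 and Corollary 2.3.7). No density is required. Boundary points are covered by the choice of $T$.

The GPD parameter belonging to the threshold $\hat u$ has shape $\gamma_n$ and scale $\tilde\sigma=\sigma_n+\gamma_n(\hat u-u_n)$. Write it as $\tilde\theta=(\tilde\theta_1,\gamma_n)$ in the chosen form. The estimation error is the function
$$\mathcal E_n=\big(\hat\theta_1/\tilde\theta_1-1,\ \hat\gamma-\gamma_n\big)\quad\text{on }T.$$

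Let $d\nu=\lambda\,d\mu$, and let $\psi$ be the vector of monomials spanning $\mathcal P$, with first entry 1. Put
$$N=\int K\psi\psi^\top d\nu,\qquad V=N^{-1}\Big(\int K^2\psi\psi^\top d\nu\Big)N^{-1}.$$
Let $\Pi$ be the orthogonal projection of $L^2(K\,d\nu)$ on $\mathcal P$, applied to vectors componentwise. For $\gamma_0>-1/2$, let $S$ and $M$ be the score and the information matrix at $\theta=(1,\gamma_0)$, given in Appendix 1. Define

$$c(t)=\int_0^\infty S'(s)\{r(t,s)-r(t,0)\}e^{-s}ds,\qquad c_0(t)=\int_0^\infty\{r(t,s)-r(t,0)\}e^{-s}ds.$$

For $\gamma_0\le-1/2$ put $\alpha=-1/\gamma_0\in(1,2]$ and

$$\mathcal C=\begin{cases}\{q\in\mathcal P:\ q\ge b_1\text{ on }T\},&\alpha<2,\\[2pt]
\{q\in\mathcal P:\ q(t_j^*)\ge b_1(t_j^*)-z_j\text{ for all }j\},&\alpha=2.\end{cases}$$

Here $(t_j^*,z_j)$ are the points of a Poisson process on $T\times(0,\infty)$ with intensity $\nu(dt)\,2z\,dz$. The set $\mathcal C$ is closed and convex with nonempty interior. Hence we may define uniquely

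$$q^*=\operatorname*{argmin}_{q\in\mathcal C}\int K\,|q-b_1|^\alpha\,d\nu,\qquad\eta^*=q^*-b_1. \tag{4}$$

**Theorem 1.** *Assume C.1–C.4. In either form, a maximizer of (3) exists with probability tending to one, and $\|\mathcal E_n\|\to0$ in probability.*

The main result gives the joint limit of the fitted polynomials, and therefore of all their coefficients. Convergence in distribution, written $\Rightarrow$, refers to the supremum norm.

**Theorem 2.** *Assume C.1–C.8.*

*(i) If $\gamma_0>-1/2$, then in either form*
$$\sqrt k\,\mathcal E_n\Rightarrow\mathbb G+\Pi(M^{-1}c)-(b-\Pi b), \tag{5}$$
*where $\mathbb G\in\mathcal P^2$ has centred normal coefficients with covariance matrix $M^{-1}\otimes V$.*

*(ii) If $-1<\gamma_0\le-1/2$, then in the endpoint form*
$$\sqrt k\,\mathcal E_n\Rightarrow\Big(\eta^*,\ \ \gamma_0G+\gamma_0\Pi c_0-(b_2-\Pi b_2)+\frac{\Pi\eta^*}{\alpha-1}\Big), \tag{6}$$
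*where $G\in\mathcal P$ has centred normal coefficients with covariance matrix $V$ and is independent of $\eta^*$.*

The change of parametrization in (ii) cannot be omitted.

**Theorem 3.** *Let $-1<\gamma_0\le-1/2$ and $d=p=1$. There is a triangular array of shifted GPDs, satisfying C.1–C.8 in both forms, for which the scale form estimator has $\sqrt k\,\|\mathcal E_n\|\to\infty$ in probability.*

Since $(M^{-1})_{22}=(1+\gamma_0)^2$, the Gaussian term for $\hat\gamma(0)$ has variance $\max(1+\gamma_0,-\gamma_0)^2\,V_{11}$ throughout $\gamma_0>-1$. Estimating the threshold adds nothing to it.

The bias has three sources. The terms in $c$ and $c_0$ come from the GPD approximation, and $b-\Pi b$ is the usual smoothing bias. The third source, $\Pi\eta^*/(\alpha-1)$, is present only for $\gamma_0\le-1/2$ and is nonlinear in $b_1$. It is deterministic when $\gamma_0<-1/2$. When $\gamma_0=-1/2$, it vanishes exactly when $\Pi b_1\in\mathcal C$, so
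$$P(\Pi\eta^*=0)=\exp\Big\{-\int(b_1-\Pi b_1)_+^2\,d\nu\Big\}.$$
This probability lies strictly between 0 and 1 unless $b_1\in\mathcal P$. By Cramér's decomposition theorem, the limit of the shape polynomial at $\gamma_0=-1/2$ is therefore Gaussian if and only if $b_1\in\mathcal P$.

The form can be chosen from the data. First compute the scale form with some $\Gamma>0$. If $\hat\gamma(0)<-1/4$, refit in the endpoint form with upper bound $-1/8$. Let $\hat V$ be $V$ with $\nu$ replaced by $\sum_{i\in I}\delta_{t_i}$.

**Corollary.** *Assume C.1–C.6 and C.8 with $r=0$. Assume C.7 with $b=0$, in the scale form if $\gamma_0\ge-1/4$ and in the endpoint form if $\gamma_0\le-1/4$. Then this estimator satisfies*
$$\frac{\hat\gamma(0)-\gamma(x)}{\max\{1+\hat\gamma(0),-\hat\gamma(0)\}\,\hat V_{11}^{1/2}}\Rightarrow N(0,1).$$

## 4 Bandwidth and threshold selection

Regression quantiles are natural thresholds (Beirlant et al., 2004; Chernozhukov, 2005). Let $\mathcal P'$ consist of the polynomials of degree at most $p'\le p$. For a deterministic level $\pi$ depending on $n$, take

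$$\hat u\in\operatorname*{argmin}_{u\in\mathcal P'}\sum_{i\le m}K_i\{(Z_i-u(t_i))_++\pi u(t_i)\}. \tag{7}$$

For $p'=0$ this is a weighted sample quantile.

**Proposition 1.** *Assume C.1–C.3 and C.5 with $u_n\in\mathcal P'$. If $\sum_iK_iq(t_i)\{\pi_n(t_i)-\pi\}=O(\sqrt k)$ for every $q\in\mathcal P'$, then (7) satisfies C.6.*

For explicit conditions on $h$ and $\pi$, consider the Hall-type model

$$U(v;\cdot)=A_0+A_1\big\{H_\gamma(\log v)+v^{\gamma-\beta}(A_2+o(1))\big\},\qquad v\to\infty, \tag{8}$$

holding uniformly near $x$. The functions $A_0$, $A_1>0$ and $\gamma$ are of class $C^{p+1}$, $\beta>0$ is of class $C^1$, and $A_2$ is continuous. The index may change sign. Where $\gamma<0$ the endpoint is $\zeta=A_0-A_1/\gamma$.

Write $f^{[j]}(t)$ for the term of degree $j$ in the Taylor expansion of $f(x+t)$. Put $\beta_0=\beta(x)$ and $\Lambda=\log(1/\pi)$. All limits $l_j$ below are finite.

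**Proposition 2.** *Assume C.1 and (8), with $\gamma_0=\gamma(x)\in(-1,\Gamma)$. Let $h\to0$, $\pi\to0$, $k=m\pi\to\infty$ and $\sqrt k\,\pi^{\beta_0}\to l_1$.*

*(a) Use (7) with $p'=p$. Suppose that $\sqrt k\,h^{p+1}\pi^{\gamma_0}\to l_2$ if $\gamma_0<0$, and that $\sqrt k\,h^{p+1}\Lambda^{p+2}\to0$ if $\gamma_0\ge0$. Then C.2–C.8 hold with $\lambda=1$, $r(t,s)=l_1A_2(x)e^{-\beta_0s}$ and $b_2=0$. If $\gamma_0\ge0$, then $b_1=0$. If $\gamma_0<0$, then in both forms*
$$b_1=l_2|\gamma_0|\,\zeta^{[p+1]}/A_1(x).$$

*(b) Let $\gamma_0>0$ and use the constant threshold $A_0(x)+A_1(x)H_{\gamma_0}(\Lambda)$. Suppose that $\sqrt k\,h^{p+1}\to l_2$ and $h\Lambda\to l_3$. Then C.2–C.8 hold with*
$$\lambda=e^{l_3\gamma^{[1]}/\gamma_0},\qquad b=l_2\gamma^{[p+1]}\cdot(1/\gamma_0,\,1),\qquad r(t,s)=l_1A_2(x)\lambda(t)^{\beta_0}e^{-l_3\beta^{[1]}(t)-\beta_0s}.$$

Part (b) is the setting of Beirlant and Goegebeur. For $l_3=0$ the covariance in (5) has the form they give, with the normalization based on the exceedances inside the window. For $l_3>0$ the exceedances crowd towards the heavier side of the window, and $\lambda$ corrects the kernel constants. Our conditions are not implied by theirs: we bound $h\Lambda$ and $\sqrt k\,h^{p+1}$, and require uniformity over the window.

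Suppose $m\asymp nh^d$ and $\gamma_0\ne0$. Take $l_1,l_2>0$ in part (a) for $\gamma_0<0$, or in part (b) for $\gamma_0>0$. The rate is then

$$k^{-1/2}\asymp n^{-1/\kappa},\qquad\kappa=2+\frac1{\beta_0}+\frac d{p+1}\Big(1+\frac{\max(-\gamma_0,0)}{\beta_0}\Big). \tag{9}$$

For $\gamma_0=0$ the same rate holds up to a logarithmic factor.

For comparison, Daouia et al. (2013, Theorem 3) require the probability of exceeding a fixed level to vary over the window by a relative amount $o(k^{-1/2})$. If $\gamma_0<0$ and $\nabla\zeta(x)\ne0$, this forces $\sqrt k\,h\pi^{\gamma_0}\to0$. That restriction corresponds to $p=0$ in (9), however smooth the model is.

## 5 Examples

**Local linear fitting of a short tail.** Take $\gamma_0<0$ and $d=p=1$ in Proposition 2(a). Let $K$ be a symmetric density on $T=[-1,1]$ with second moment $\mu_2$. Then $b_1(t)=\tau t^2$ with $\tau=l_2|\gamma_0|\zeta''(x)/(2A_1(x))$.

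For $-1/2<\gamma_0<0$, (5) and (A1.3) give
$$\sqrt k\{\hat\gamma(0)-\gamma_0\}\Rightarrow N\Big(\frac{l_1A_2(x)\beta_0(\beta_0-\gamma_0)(1+\gamma_0)}{(1+\beta_0)(1+\beta_0+\gamma_0)},\ 2(1+\gamma_0)^2\!\int K^2\Big).$$
For $-1<\gamma_0<-1/2$, symmetry and uniqueness in (4) make $q^*$ constant, so $q^*=\tau_+$. In the endpoint form,
$$\sqrt k\{\hat\gamma(0)-\gamma_0\}\Rightarrow N\Big(\frac{l_1A_2(x)|\gamma_0|\beta_0}{1+\beta_0}+\frac{|\gamma_0|}{1+\gamma_0}(\tau_+-\tau\mu_2),\ 2\gamma_0^2\!\int K^2\Big).$$
Curvature of the endpoint thus has no first order effect on $\hat\gamma$ above $-1/2$. Below $-1/2$ it biases $\hat\gamma$ upwards, whatever its sign.

**Beta errors.** Consider a location-scale model with Beta$(\alpha(x),\alpha(x))$ errors, where $\alpha(x)>1$ and all parameter functions are smooth. It satisfies (8) with $\beta=-\gamma=1/\alpha$. At a point with $\alpha(x)=2$ and $d=1$, the rate (9) is $n^{-1/6}$ for $p=0$, $n^{-1/5}$ for $p=1$ and $n^{-2/9}$ for $p=3$.

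## 6 Conclusion

Under C.1–C.8, local polynomial maximum likelihood has an explicit limit distribution for every index above $-1$. These conditions guarantee the rate $\sqrt k$ for the original parametrization exactly when $\gamma_0>-1/2$, and the endpoint form covers the remaining range. The results are pointwise in $x$ and use deterministic bandwidths. We make no claim for $\gamma_0\le-1$.

## Appendix 1: derivatives of the log GPD density

Throughout the appendices, $C$ denotes a constant whose value may change.

In the scale form put $R(y)=\sigma+\gamma y$, so that $\ell=-\log R(y)-\int_0^y dz/R(z)$. For a direction $(v_1,v_2)$ put $v(y)=v_1+v_2y$. The first two derivatives of $\ell$ in this direction are

$$\dot\ell=\int_0^y\frac v{R^2}\,dz-\frac{v(y)}{R(y)},\qquad\ddot\ell=\frac{v(y)^2}{R(y)^2}-2\int_0^y\frac{v^2}{R^3}\,dz. \tag{A1.1}$$

Substitute $y=\sigma H_\gamma(s)$. Then $v/R$ becomes $\varphi(s)=v_1e^{-\gamma s}/\sigma+v_2H_{-\gamma}(s)$, and

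$$\dot\ell=\int_0^s\varphi-\varphi(s),\qquad\ddot\ell=\varphi(s)^2-2\int_0^s\varphi^2. \tag{A1.2}$$

In either form, let $S_\gamma(s)$ and $B_\gamma(s)$ be the gradient and Hessian of $\ell$ at $\theta=(1,\gamma)$ and $y=\sigma H_\gamma(s)$. Put $S=S_{\gamma_0}$.

Suppose $\gamma_0>-1/2$. There is $\varrho\in(0,1/2)$ such that, for $\gamma$ near $\gamma_0$ and $s\ge-1$,
$$e^{-\gamma s}+|H_{-\gamma}(s)|+|S_\gamma(s)|+|S_\gamma'(s)|\le Ce^{\varrho s},\qquad|B_\gamma(s)|\le Ce^{2\varrho s}.$$
Integration by parts in (A1.2), together with the chain rule for the endpoint form, gives
$$\int_0^\infty S_\gamma e^{-s}ds=0,\qquad M:=\int_0^\infty SS^\top e^{-s}ds=-\int_0^\infty B_{\gamma_0}e^{-s}ds.$$
In the scale form,
$$S_\gamma(s)=\begin{pmatrix}(1+\gamma)H_{-\gamma}(s)-1\\ \int_0^sH_{-\gamma}-H_{-\gamma}(s)\end{pmatrix},\qquad M^{-1}=(1+\gamma_0)\begin{pmatrix}2&-1\\-1&1+\gamma_0\end{pmatrix}.$$
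The second component of $M^{-1}S$ is the same in both forms, because the reparametrization leaves $\gamma$ unchanged. Its variance is $(1+\gamma_0)^2$ and its derivative is

$$(M^{-1}S)_2'(s)=(1+\gamma_0)^2\{H_{-\gamma_0}(s)-2e^{-\gamma_0s}\}. \tag{A1.3}$$

In the endpoint form, writing $\alpha$ for $-1/\gamma$, we have $\ell=\log\alpha-\alpha\log\omega+(\alpha-1)\log(\omega-y)$ and

$$\partial_\omega\ell=\frac{\alpha-1}{\omega-y}-\frac\alpha\omega,\qquad\partial_\gamma\ell=\gamma^{-2}\Big(\log\frac{\omega-y}\omega-\gamma\Big). \tag{A1.4}$$

The Hessian is unbounded near the endpoint, but only from below.

**Lemma A.1.** *In either form, every parameter with shape above $-1$ has a neighbourhood on which $\ddot\ell\le C(v_1^2+v_2^2)$ for all $y$ at which $\ell$ is finite.*

*Proof.* In the scale form $\varphi'=v_2-\gamma\varphi$, so (A1.2) gives
$$\ddot\ell=\varphi(0)^2+2\int_0^s\varphi\,\{v_2-(1+\gamma)\varphi\}.$$
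The integrand is at most $v_2^2/(4(1+\gamma))$. It is positive only while $\varphi$ lies strictly between $0$ and $v_2/(1+\gamma)$. There $|\varphi'|\ge|v_2|\min(1,1/(1+\gamma))$. Since $\varphi$ is monotone, it stays in that interval for a time at most $\max(1,1/(1+\gamma))$. This proves the bound.

In the endpoint form only the term $(\alpha-1)\log(\omega-y)$ needs attention. Its second derivative is
$$2\alpha^3v_2^2\log(\omega-y)+\frac{2\alpha^2v_1v_2}{\omega-y}-\frac{(\alpha-1)v_1^2}{(\omega-y)^2}\le\Big(2\alpha^3\log\omega+\frac{\alpha^4}{\alpha-1}\Big)v_2^2.\qquad\square$$

## Appendix 2: Consistency

By the quantile transformation we may write $Z_i=U(e^{E_i}/\pi_n(t_i);x_i)$, where the $E_i-\log\pi_n(t_i)$ are independent standard exponential variables. For large $n$, $E_i$ has density $\pi_n(t_i)e^{-s}$ on $[-1,\infty)$.

**Lemma A.2.** *Under C.1 and C.2, $\max_iE_i\le\log k+O_P(1)$, and the following limits hold in probability.*

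*(a) If $f$ is continuous almost everywhere and $|f(t,s)|\le Ce^{\varepsilon s}$ for some $\varepsilon<1$, then*
$$k^{-1}\sum_{E_i>0}f(t_i,E_i)\to\int\!\!\int_0^\infty f(t,s)e^{-s}\,ds\,\nu(dt).$$
*The lower limit $0$ may be replaced by $-1$. On the left, $f$ may be replaced by functions $f_n$ that obey the same bound and converge to $f$ locally uniformly.*

*(b) For continuous $f_1$, and uniformly over $f_2$ in a compact subset of $C(T)$,*
$$k^{-1/2}\sum_if_1(t_i)\big[1\{\sqrt kE_i>-f_2(t_i)\}-1\{E_i>0\}\big]\to\int f_1f_2\,d\nu.$$
*The limit is unchanged if the $f_2(t_i)$ are perturbed by terms that are uniformly $o_P(1)$.*

*Proof.* The bound on the maximum is a union bound. Since $k^{-1}\sum_i\pi_n(t_i)\delta_{t_i}\to\nu$ weakly, the means in (a) and (b) converge to the stated limits.

In (a) the variance is $O(1/k)$ for bounded $f$. The terms with $E_i>A$ have total expected absolute value $O(e^{-(1-\varepsilon)A})$, so truncation gives the general case.

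In (b) the variance is $O(k^{-1/2})$ for fixed $f_2$. We may assume $f_1\ge0$, and then the sum is monotone in $f_2$. Covering the compact set by finitely many small balls gives uniformity and the last assertion. $\square$

From now on we work on the event $\max_iE_i\le2\log k$. By C.3, C.4 and the monotonicity of $U$, observations with $E_i<-1$ are not exceedances, with probability tending to one.

**Proof of Theorem 1.** We follow Wald's method. The estimator is scale equivariant, so take $a_n=1$. In this proof each candidate is described by its functions $(\sigma,\gamma)$.

By C.2–C.4, $Y_i-H_{\gamma_0}(E_i)\to0$ in probability, uniformly over $-1\le E_i\le A$ for each $A$. Lemma A.2(a) then gives
$$k^{-1}\sum_{i\in I}\delta_{(t_i,Y_i)}\to\nu\otimes{\rm GPD}(1,\gamma_0)\quad\text{weakly, in probability.} \tag{A2.1}$$
In particular $Y_{\rm med}\to H_{\gamma_0}(\log2)\in(1/2,2^{|\Gamma|})$. So, with probability tending to one, the parameter set lies in a fixed compact set and contains a fixed neighbourhood of $(1,\gamma_0)$.

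For $\gamma\ge-1$ the density $g$ is jointly upper semicontinuous and at most $1/\sigma$. Hence the maximum is attained. Define
$$\mathcal L(\sigma,\gamma)=\int\!\!\int K(t)\log g(y;\sigma(t),\gamma(t))\,g(y;1,\gamma_0)\,dy\,\nu(dt).$$

Consider the constant candidate $(1,\gamma_0+\delta)$ with $\delta>0$ small. If $\gamma_0<0$, C.3 gives $\max_iY_i\le1/|\gamma_0|+o_P(1)$, so the log densities of this candidate are bounded. If $\gamma_0\ge0$, C.3 bounds their absolute values by $C(2+E_i)$. In both cases (A2.1) and Lemma A.2(a) give
$$k^{-1}L(1,\gamma_0+\delta)\to\mathcal L(1,\gamma_0+\delta).$$
By dominated convergence, the right side tends to $\mathcal L(1,\gamma_0)$ as $\delta\downarrow0$.

Every subsequence has a further subsequence along which these convergences, for a sequence $\delta\downarrow0$, hold almost surely. Let $(\sigma_\infty,\gamma_\infty)$ be a limit point of the estimator along it. With the convention $0\cdot(-\infty)=0$, the function $K\log g$ is upper semicontinuous in $(t,y)$ and the candidate jointly, and is bounded above. The portmanteau theorem gives
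$$\mathcal L(\sigma_\infty,\gamma_\infty)\ge\liminf k^{-1}L(\hat\theta)\ge\mathcal L(1,\gamma_0).$$
By the Kullback–Leibler inequality and identifiability, $(\sigma_\infty,\gamma_\infty)=(1,\gamma_0)$ almost everywhere on $T$, and hence everywhere by continuity. Since $(\tilde\sigma,\gamma_n)$ has the same uniform limit, the theorem follows. $\square$

## Appendix 3: Asymptotic distribution

Rescale so that $\theta_{n1}(0)=1$, and put $\theta_0=(1,\gamma_0)$. A subscript $i$ denotes evaluation at $t_i$, with $u_i=u_n(t_i)$, $\sigma_i=\sigma_n(t_i)$ and $\gamma_i=\gamma_n(t_i)$.

Since $H_\gamma(s+s')=H_\gamma(s)+e^{\gamma s}H_\gamma(s')$, conditions C.5 and C.6 let us write, for $E_i\ge-1$,
$$Z_i=u_i+\sigma_iH_{\gamma_i}\big(E_i+\rho_n(t_i,E_i)/\sqrt k\big),\qquad\hat u_i=u_i+\sigma_iH_{\gamma_i}(\Delta_i). \tag{A3.1}$$
Here $\rho_n=\sqrt kH_{\gamma_n}^{-1}(r_n/\sqrt k)=r_n(1+o(1))$ uniformly on $\mathcal D_n$. Also $\sqrt k\Delta_i=\hat v(t_i)+o_P(1)$ uniformly in $i$, where $\hat v=\sqrt k(\hat u-u_n)/a_n$ is a tight random polynomial.

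Put $W_i=E_i+\rho_n(t_i,E_i)/\sqrt k-\Delta_i$. Then
$$I=\{i:W_i>0\},\qquad Y_i=\tilde\sigma_iH_{\gamma_i}(W_i),\qquad\tilde\theta_1(t_i)=\theta_{n1}(t_i)e^{\gamma_i\Delta_i}.$$
As $\max_i|W_i-E_i|=o_P(1)$, Lemma A.2(a) also holds for $k^{-1}\sum_{i\in I}f(t_i,W_i)$. The sets $I$ and $\{i:E_i>0\}$ differ only in indices with $|E_i|=O_P(k^{-1/2})$, and there are $O_P(\sqrt k)$ of these.

The next lemma shows that the error in the threshold cancels from centred sums.

**Lemma A.3.** *Let $J_\gamma(s)$ and $J'_\gamma(s)$ be jointly continuous and bounded by $Ce^{\varrho s}$, with $\varrho<1/2$, for $s\ge-1$ and $\gamma$ near $\gamma_0$. Suppose $\int_0^\infty J_\gamma e^{-s}ds=0$, and write $J=J_{\gamma_0}$. If deterministic functions $f_n$ converge uniformly to a continuous $f$, then*
$$\frac1{\sqrt k}\sum_{i\in I}f_n(t_i)J_{\gamma_i}(W_i)=\frac1{\sqrt k}\sum_{E_i>0}f(t_i)J(E_i)+\int\!\!\int_0^\infty f(t)J'(s)\{r(t,s)-r(t,0)\}e^{-s}ds\,d\nu+o_P(1).$$
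*This remains true if the summands on the left are multiplied by $e^{-\gamma_i\Delta_i}$.*

*Proof.* First sum over $\{E_i>0\}$ instead of $I$. By the mean value theorem and Lemma A.2(a), the normalized sum equals
$$\frac1{\sqrt k}\sum_{E_i>0}f_n(t_i)J_{\gamma_i}(E_i)+\int\!\!\int_0^\infty fJ'(s)\{r(t,s)-\hat v(t)\}e^{-s}ds\,d\nu+o_P(1).$$
Replacing $f_nJ_{\gamma_i}$ by $fJ$ changes this by a centred sum with variance $o(1)$.

For $|E_i|=O_P(k^{-1/2})$ we have $\sqrt k(W_i-E_i)=r(t_i,0)-\hat v(t_i)+o_P(1)$. By Lemma A.2(b), changing the index set back to $I$ adds
$$J(0)\int f\{r(\cdot,0)-\hat v\}\,d\nu+o_P(1).$$
Integration by parts gives $J(0)=-\int_0^\infty J'e^{-s}ds$. The terms in $\hat v$ therefore cancel, and the expansion follows.

Finally, $e^{-\gamma_i\Delta_i}=1-k^{-1/2}\{\gamma_0\hat v(t_i)+o_P(1)\}$. This factor contributes $o_P(1)$, because $k^{-1}\sum_If_n(t_i)\psi_iJ_{\gamma_i}(W_i)\to0$ and $k^{-1}\sum_I|J_{\gamma_i}(W_i)|=O_P(1)$. $\square$

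**Proof of Theorem 2(i).**

*Step 1: concavity.* We show that, with probability tending to one, $L$ is concave on a fixed ball around $\theta_0$, with values in $[-\infty,\infty)$. For random samples with $\gamma_0>0$, concavity on a fixed ball was shown by Dombry et al. (2023).

In both forms the part of a small ball where $L$ is finite is defined by linear inequalities, so it is convex. Take $C$ from Lemma A.1. Choose $A$ large and $\varepsilon>0$ small, so that
$$B^*(s)=(B_{\gamma_0}(s)+\varepsilon\,{\rm Id})1\{s\le A\}+C\,{\rm Id}\,1\{s>A\}$$
satisfies $\int_0^\infty B^*e^{-s}ds\le-M/2$.

The excesses with $W_i\le A$ are bounded and stay away from the endpoint. So, for a small enough ball and with probability tending to one, $\nabla^2\ell(Y_i;\theta(t_i))\le B^*(W_i)$ for all $i\in I$ and all $\theta$ in the ball at which $L$ is finite. The Hessian of $L/k$ is then at most $k^{-1}\sum_IK_iB^*(W_i)\otimes\psi_i\psi_i^\top$. This matrix has a negative definite limit.

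*Step 2: local expansion.* By C.6 and C.7 there is a random $\theta^\circ\in\mathcal P^2$ with
$$\tilde\theta=\theta^\circ+k^{-1/2}(b+o_P(1)).$$
It is obtained by adding to $P_{n1}$ the polynomial $\gamma_0(\hat u-u_n)$ in the scale form, or $-(\hat u-u_n)$ in the endpoint form.

Moving $\tilde\theta_i$ by $O_P(k^{-1/2})$ multiplies $R$ on $[0,Y_i]$ by $1+O_P(k^{-1/2})e^{\varrho W_i}$. This is $1+o_P(1)$ uniformly in $i$, since $\varrho<1/2$ and $\max_iW_i\le\log k+O_P(1)$. Thus $Y_i$ stays in the support. By (A1.1) and the chain rule, the Hessian changes by $o_P(1)e^{2\varrho W_i}$.

The gradient at $\tilde\theta_i$ is ${\rm diag}(1/\tilde\theta_1(t_i),1)S_{\gamma_i}(W_i)$. Fix $q\in\mathcal P^2$, expand both $L(\theta^\circ+q/\sqrt k)$ and $L(\theta^\circ)$ about $\tilde\theta$, and subtract. Lemmas A.2(a) and A.3 give
$$L(\theta^\circ+q/\sqrt k)-L(\theta^\circ)=\frac1{\sqrt k}\sum_{E_i>0}K_iq_i^\top S(E_i)+\int Kq^\top(c+Mb)\,d\nu-\frac12\int Kq^\top Mq\,d\nu+o_P(1).$$

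*Step 3: the maximizer.* The quadratic on the right is maximized at $\mathbb G_n+\Pi(M^{-1}c+b)$, where
$$\mathbb G_n(t)=k^{-1/2}\sum_{E_i>0}K_i\,\psi(t)^\top N^{-1}\psi_i\;M^{-1}S(E_i).$$
Lyapunov's theorem gives $\mathbb G_n\Rightarrow\mathbb G$.

Concave random functions that converge pointwise in probability to a finite deterministic function converge uniformly on compact sets (Pollard, 1991). Applied after subtracting the random linear term, this makes the remainder in Step 2 uniform on compact sets. Hence, with probability tending to one, the criterion is smaller on any given sphere around the tight maximizer of the quadratic than at its centre. By Theorem 1, $\hat\theta$ lies in the ball of Step 1, so concavity yields
$$\sqrt k(\hat\theta-\theta^\circ)=\mathbb G_n+\Pi(M^{-1}c+b)+o_P(1).$$
Subtracting $\sqrt k(\tilde\theta-\theta^\circ)=b+o_P(1)$ and using $\tilde\theta_1\to1$ proves (5). $\square$

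Now let $\alpha=-1/\gamma_0\in(1,2]$. Put $\omega_n=-\sigma_n/\gamma_n$, $\omega_i=\omega_n(t_i)$, $\alpha_i=-1/\gamma_i$ and $\xi_i=e^{\gamma_iE_i}$. Given $E_i>0$, $\xi_i$ has density $\alpha_i\xi^{\alpha_i-1}$ on $(0,1)$.

Let $D_i=u_i+\omega_i-Z_i$ be the distance from $Z_i$ to the nominal endpoint. By (A3.1), for every $\varepsilon>0$,
$$D_i=\tilde\omega_ie^{\gamma_iW_i},\qquad\Big|\log\frac{D_i}{\omega_i\xi_i}\Big|\le Ck^{-1/2}e^{\varepsilon E_i}, \tag{A3.2}$$
where $\tilde\omega=\tilde\theta_1$. For a function $\eta$ on $T$, thought of as an error in the endpoint, define
$$\Phi[\eta]=\sum_{E_i>0}K_i\Big\{\frac{\alpha_i\eta_i}{\omega_i}-(\alpha_i-1)\log\Big(1+\frac{\eta_i}{D_i}\Big)\Big\}.$$
Set $\Phi[\eta]=\infty$ if $D_i+\eta_i\le0$ for one of these $i$. This functional is convex. Finally let
$$G_n(t)=k^{-1/2}\sum_{E_i>0}K_i\,\psi(t)^\top N^{-1}\psi_i\,(E_i-1),\qquad s_k=\begin{cases}k^{1-\alpha/2},&\alpha<2,\\ \log k,&\alpha=2.\end{cases}$$

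**Lemma A.4.** *Let deterministic functions $b_{1n}$ converge uniformly to a continuous $b_1$, and put $\Phi_n(q)=\Phi[(q-b_{1n})/\sqrt k]$ for $q\in\mathcal P$.*

*(a) With probability tending to one, $\Phi_n$ has a minimizer $q_n$. Moreover $(G_n,q_n)\Rightarrow(G,q^*)$, with independent components.*

*(b) If $b_{1n}=0$ and $\mathcal K\subset\mathcal P\setminus\{0\}$ is compact, then $P(\inf_{\mathcal K}\Phi_n\ge\varepsilon s_k)\to1$ for some $\varepsilon>0$.*

*Proof.* We identify the limit of $\Phi_n/s_k$ as
$$\Phi_\infty(q)=C_\alpha\int K|q-b_1|^\alpha d\nu\quad\text{on }\mathcal C,\qquad\Phi_\infty=\infty\quad\text{elsewhere},$$
with $C_\alpha>0$. Fix $q$ and write $y_i=(q-b_{1n})(t_i)/(\sqrt k\,\omega_i)$.

*The case $\alpha<2$.* Suppose $q>b_1$ on $T$. By (A3.2), replacing $D_i$ by $\omega_i\xi_i$ changes $\Phi_n(q)$ by at most
$$Ck^{-1}\sum_{E_i>0}e^{\varepsilon E_i}/\xi_i=O_P(1)$$
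for small $\varepsilon$. The summands then become $K_i\{\alpha_iy_i-(\alpha_i-1)\log(1+y_i/\xi_i)\}$.

Given $E_i>0$, $1/\xi_i$ has mean $\alpha_i/(\alpha_i-1)$. So the expression in braces has conditional mean
$$\alpha_i(\alpha_i-1)\,y_i^{\alpha_i}\int_0^{1/y_i}\{z^{-1}-\log(1+z^{-1})\}z^{\alpha_i-1}dz=C_\alpha y_i^\alpha(1+o(1)),$$
uniformly in $i$. Here we used C.8 and the convergence of the integral over $(0,\infty)$ for $1<\alpha<2$. The same substitution bounds the conditional second moment by $Cy_i^\alpha$. The sum therefore has mean $s_k\{\Phi_\infty(q)+o(1)\}$ and variance $O(s_k)$. Thus $\Phi_n(q)/s_k\to\Phi_\infty(q)$ in probability.

Suppose instead that $q-b_1$ takes a negative value. Then $q-b_{1n}<-2\delta$ on an open subset of $T$, for some $\delta>0$ and all large $n$. The expected number of indices in that subset with $\sqrt k\xi_i<\delta$ is of order $s_k\to\infty$. By independence and (A3.2), $P(\Phi_n(q)=\infty)\to1$. These two cases cover an open dense set of $q$.

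*The case $\alpha=2$.* By C.8, the mean measure of the points $(t_i,\sqrt k\xi_i)$ converges to $\nu(dt)\,2z\,dz$. The points form an independent null array, so they converge to the Poisson process of Section 3. By (A3.2) so do the points $(t_i,\sqrt kD_i)$.

Take $A>\|q-b_1\|$. There are $O_P(1)$ terms with $\sqrt k\xi_i\le4A$. Jointly with the point process, their sum has a finite limit if all $q(t_j^*)-b_1(t_j^*)+z_j$ are positive. It is eventually infinite if one of them is negative. Almost surely one of these alternatives holds.

In the remaining terms, $D_i$ can again be replaced by $\omega_i\xi_i$ at a cost $O_P(1)$. Taylor's formula turns each of them into $K_i$ times
$$y_i\Big(\alpha_i-\frac{\alpha_i-1}{\xi_i}\Big)+\frac{(\alpha_i-1)y_i^2}{2\xi_i^2}+O\Big(\frac{|y_i|^3}{\xi_i^3}\Big).$$
On $(4A/\sqrt k,1)$ the conditional density of $\xi_i$ is $(2+o(1))\xi$, by C.8. The three sums behave as follows.

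* The linear term would have mean zero without truncation. Its truncated sum has mean $O(1)$ and variance $O(\log k)$.
* The quadratic sum has mean $\frac12\log k\int K(q-b_1)^2d\nu+o(\log k)$ and variance $O(1)$.
* The cubic sum has expected absolute value $O(1)$.

Hence $\Phi_n(q)/s_k\Rightarrow\Phi_\infty(q)$ with $C_2=1/2$, jointly for countably many $q$.

*Independence.* Lyapunov's theorem gives $G_n\Rightarrow G$, and independence needs proof only for $\alpha=2$. Write a linear functional of $G_n$ as $\sum_iX_i$. Let $f_i=f(t_i,\sqrt k\xi_i)$, with $f\ge0$ continuous and compactly supported in $T\times[0,\infty)$. Then
$$\sum_i\big|{\rm E}e^{\mathrm iX_i-f_i}-{\rm E}e^{\mathrm iX_i}{\rm E}e^{-f_i}\big|\le\sum_i\big({\rm E}|X_i|1\{f_i\ne0\}+{\rm E}|X_i|\,P(f_i\ne0)\big)=O\Big(\frac{\log k}{\sqrt k}\Big).$$
The joint transform therefore factorizes in the limit, and $G$ is independent of the Poisson process.

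*The minimizer.* We use epi-convergence, as Knight (2001) does for linear programming estimators. By Skorokhod's representation, we may take all the convergences above to be almost sure, for $q$ in a countable dense set.

We apply Theorem 7.17 of Rockafellar and Wets (1998). If convex functions on a Euclidean space converge on a dense set to a lower semicontinuous convex function whose domain has nonempty interior, then they epi-converge to it. Consequently
$$\liminf_n\inf_{\mathcal K}\Phi_n/s_k\ge\inf_{\mathcal K}\Phi_\infty\quad\text{for every compact }\mathcal K,$$
and there are $q_n'\to q^*$ with $\Phi_n(q_n')/s_k\to\Phi_\infty(q^*)$.

The inequality proves (b). For (a), let $\mathcal K$ be any sphere around the unique minimizer $q^*$. Eventually $\inf_{\mathcal K}\Phi_n>\Phi_n(q_n')$. By convexity and lower semicontinuity, $\Phi_n$ then attains its minimum, and does so only inside the sphere. $\square$

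**Proof of Theorem 2(ii).** Put $\hat\alpha=-1/\hat\gamma$ and $\eta=\hat\omega-\tilde\omega$, so that $\hat\omega_i-Y_i=D_i+\eta_i$. By C.7,
$$\sqrt k\,\eta=\hat q-b_{1n},\qquad\hat q=\sqrt k(\hat u+\hat\omega-u_n-P_{n1})\in\mathcal P,\qquad b_{1n}=\sqrt k(\omega_n-P_{n1})\to b_1.$$
By Theorem 1, $\|\eta\|=o_P(1)$, and with probability tending to one the estimator is interior and has finite likelihood. By (A1.4) it solves

$$\sum_{i\in I}K_i\psi_i\Big\{\frac{\hat\alpha_i-1}{D_i+\eta_i}-\frac{\hat\alpha_i}{\hat\omega_i}\Big\}=0, \tag{A3.3}$$

$$\sum_{i\in I}\frac{K_i\psi_i}{\hat\gamma_i^2}\Big\{\gamma_i(W_i-1)-(\hat\gamma_i-\gamma_i)+\log\Big(1+\frac{\eta_i}{D_i}\Big)-\log\Big(1+\frac{\eta_i}{\tilde\omega_i}\Big)\Big\}=0. \tag{A3.4}$$

*Step 1: linearizing the logarithm.* The first coordinate of (A3.3) shows that
$$k^{-1}\sum_I\frac{K_i}{D_i+\eta_i}\to\frac\alpha{\alpha-1}\int K\,d\nu.$$
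By Lemma A.2(a), $k^{-1}\sum_IK_i/D_i$ has the same limit.

For each $\delta>0$, with probability tending to one, the positive part of $1/D_i-1/(D_i+\eta_i)$ is at most $1/D_i-1/(D_i+\delta)$. The weighted average of this bound has a limit that tends to zero with $\delta$. Together with the equality of the two limits above, this gives
$$k^{-1}\sum_IK_i\Big|\frac1{D_i+\eta_i}-\frac1{D_i}\Big|=o_P(1).$$
Since $\log(1+\eta_i/D_i)$ lies between $\eta_i/(D_i+\eta_i)$ and $\eta_i/D_i$,
$$\sum_IK_i\big|\log(1+\eta_i/D_i)-\eta_i/D_i\big|=o_P(k\|\eta\|). \tag{A3.5}$$

*Step 2: the shape equation.* Multiply (A3.4) by $\gamma_0^2/\sqrt k$. By (A3.5) and Lemma A.2(a), the two logarithms contribute
$$\frac1{\alpha-1}\int K\psi\,(\hat q-b_1)\,d\nu+o_P(1+\|\hat q\|).$$
In the first term use
$$\hat\gamma^{-2}=P_{n2}^{-2}-(\hat\gamma-P_{n2})(2\gamma_0^{-3}+o_P(1)).$$
As $k^{-1}\sum_IK_i\psi_i\psi_i^\top(W_i-1)\to0$, we may replace $\hat\gamma^{-2}$ there by $P_{n2}^{-2}$ at a cost $o_P(\sqrt k\|\hat\gamma-P_{n2}\|)$. Lemma A.3 then applies with $J(s)=s-1$. Solving for the polynomial $\hat\gamma-P_{n2}$ gives

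$$\sqrt k(\hat\gamma-P_{n2})=\gamma_0G_n+\Pi\Big(\gamma_0c_0+b_2+\frac{\hat q-b_1}{\alpha-1}\Big)+o_P(1+\|\hat q\|). \tag{A3.6}$$

In particular,
$$\|\hat\gamma-\gamma_n\|+\|\hat\omega-\omega_n\|=k^{-1/2}O_P(1+\|\hat q\|). \tag{A3.7}$$

*Step 3: the endpoint equation.* At the $O_P(\sqrt k)$ indices where $I$ and $\{E_i>0\}$ differ, $D_i+\eta_i\to1$ uniformly. So $\Phi_n(\hat q)$ is finite, and
$$\nabla\Phi_n(\hat q)=k^{-1/2}\sum_{E_i>0}K_i\psi_i\Big\{\frac{\alpha_i}{\omega_i}-\frac{\alpha_i-1}{D_i+\eta_i}\Big\}.$$
Compare this with (A3.3), using (A3.7) and $\sum_IK_i/(D_i+\eta_i)=O_P(k)$. We obtain $|\nabla\Phi_n(\hat q)|=O_P(1+\|\hat q\|)$.

The domain of $\Phi_n$ is open, so $\nabla\Phi_n(q_n)=0$. On the segment from $q_n$ to $\hat q$ we have $\|q-b_{1n}\|/\sqrt k=o_P(1)$. For each $\delta>0$, with probability tending to one, the Hessian of $\Phi_n$ on this segment is therefore at least
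$$k^{-1}\sum_{E_i>0}\frac{K_i(\alpha_i-1)\psi_i\psi_i^\top}{(D_i+\delta)^2}\to(\alpha-1)\,N\int_0^1\frac{\alpha\xi^{\alpha-1}}{(\xi+\delta)^2}\,d\xi.$$
Because $\alpha\le2$, the integral tends to infinity as $\delta\downarrow0$. Hence $\|\hat q-q_n\|=o_P(1+\|\hat q\|)$.

As $q_n$ is tight, $\hat q=q_n+o_P(1)$. The first component of $\sqrt k\,\mathcal E_n$ is $(\hat q-b_{1n})/\tilde\omega$, and the second is $\sqrt k(\hat\gamma-P_{n2})-b_2+o(1)$. Lemma A.4(a) and (A3.6) now give (6). $\square$

**Proof of Theorem 3.** Take $T=[-1,1]$ and any design and kernel satisfying C.1. Let $\pi_n\equiv\pi\to0$ with $k=m\pi\to\infty$, and let $\hat u=u_n=0$. Put
$$U(e^s/\pi;x+ht)=|\gamma_0|\,\omega_n(t)H_{\gamma_0}(s),\qquad\omega_n(t)=1+\delta t+t^2/\sqrt k,\qquad\delta=(\log k)^{-1/2}.$$
Conditions C.1–C.8 hold in both forms, with $r=0$ and $b=(t^2,0)$. Also $W_i=E_i$ and $\delta s_k\to\infty$.

Fix $A$ and work on the event that the scale form estimator satisfies $\sqrt k\|\mathcal E_n\|\le A$. Put $\hat\alpha=-1/\hat\gamma$, $\hat\omega=\hat\alpha\hat\sigma$ and $\eta=\hat\omega-\omega_n$. Then
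$$\eta=(\alpha\hat\sigma-\omega_n)+\alpha^2(\hat\gamma-\gamma_0)\hat\sigma+O(1/k).$$
The functions $\hat\sigma$ and $\hat\gamma$ are linear, and the slope of $\hat\sigma$ tends to zero. So $\sqrt k\,\eta=q+O(k^{-1/2})$, where $q$ is a bounded quadratic whose coefficient of $t^2$ is $-1+o(1)$.

Adding a constant $O(k^{-1/2})$ to $q$, we may assume $\sqrt k\eta\le q$. The logarithmic part of $\Phi$ is decreasing in $\eta$, so $\Phi[\eta]\ge\Phi[q/\sqrt k]-O_P(1)$. Lemma A.4(b), applied to quadratics, gives some $\varepsilon>0$ such that, outside an event of vanishing probability,

$$\Phi[\eta]\ge\varepsilon s_k. \tag{A3.8}$$

For an upper bound define
$$\mathcal S(f)=k^{-1/2}\sum_IK_if(t_i)\,\hat\alpha_i\Big\{\frac{\hat\alpha_i-1}{D_i+\eta_i}-\frac{\hat\alpha_i}{\hat\omega_i}\Big\}.$$
The likelihood equations for $\sigma$ are $\mathcal S(1)=\mathcal S(t)=0$. The first implies $\sum_IK_i/(D_i+\eta_i)=O_P(k)$, and hence $|\mathcal S(f)|\le O_P(\sqrt k)\|f\|$ uniformly in $f$.

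At fixed $\sigma$ we have $\partial\omega/\partial\gamma=-\omega/\gamma$. The equation for the slope of $\gamma$ is therefore
$$\mathcal S(t\hat\omega)=-\frac1{\sqrt k}\sum_I\frac{K_it_i}{\hat\gamma_i^2}\Big\{\gamma_0(E_i-1)+O(k^{-1/2})\Big(1+\frac1{D_i}+\frac1{D_i+\eta_i}\Big)\Big\}=O_P(1),$$
where we used $\hat\gamma^{-2}=\gamma_0^{-2}+O(k^{-1/2})$. Since $t\hat\omega=t+\delta t^2+O(k^{-1/2})$, it follows that $\mathcal S(t^2)=O_P(1/\delta)$. Hence $\mathcal S(\sqrt k\eta)=O_P(1/\delta)$.

Convexity and $\Phi[0]=0$ now give
$$\Phi[\eta]\le\sum_IK_i\eta_i\Big\{\frac\alpha{\omega_i}-\frac{\alpha-1}{D_i+\eta_i}\Big\}=-\alpha^{-1}\mathcal S(\sqrt k\eta)+O_P(1)=o_P(s_k).$$
This contradicts (A3.8). Thus $P(\sqrt k\|\mathcal E_n\|\le A)\to0$ for every $A$. $\square$

**Proof of the Corollary.** If $b_1=0$, then $q^*=0$ and $\eta^*=0$. By (A2.1), $k\hat V\to V$ in probability. For $\gamma_0\ne-1/4$, Theorem 1 shows that the form for which C.7 is assumed is selected with probability tending to one. For $\gamma_0=-1/4$, the two shape estimators have the same linear term by Appendix 1, so they differ by $o_P(k^{-1/2})$. Theorem 2 and Slutsky's lemma complete the proof. $\square$

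## Appendix 4: Bandwidth and threshold selection

**Proof of Proposition 1.** Take $a_n=1$ and $q\in\mathcal P'$ with $\|q\|=1$. Along the ray $u_n+zq$, the right derivative of the criterion in (7) at $z=A/\sqrt k$ is $\sum_iK_iq_i(\pi-\chi_i)$. Here $\chi_i$ is the indicator of $Z_i>u_i+Aq_i/\sqrt k$, with either value allowed in case of equality.

By the first formula of (A3.1) and Lemma A.2(b), this derivative divided by $\sqrt k$ equals
$$k^{-1/2}\sum_iK_iq_i(\pi-1\{E_i>0\})+\int Kq\,\{Aq-r(\cdot,0)\}\,d\nu+o_P(1),$$
uniformly in $q$. The first term does not involve $A$ and is linear in $q$. For each $q$ it has bounded mean and variance, so it is uniformly $O_P(1)$.

For large $A$, the derivative is therefore positive for all such $q$, with probability arbitrarily close to one. By convexity every minimizer then satisfies $\|\hat u-u_n\|\le A/\sqrt k$. $\square$

**Proof of Proposition 2.** The functions in (8) are evaluated at $x+ht$. Given $u_n$, define $\pi_n$ and $\sigma_n$ by
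$$u_n=A_0+A_1H_{\gamma_n}(\log(1/\pi_n)),\qquad\sigma_n=A_1\pi_n^{-\gamma_n}=A_1+\gamma_n(u_n-A_0).$$
Substitution in (8) gives, uniformly on $\mathcal D_n$,
$$r_n(t,s)=\sqrt k\,(\pi_ne^{-s})^\beta(A_2+o(1)).$$
Once C.2 is verified and $h\Lambda$ converges, this yields C.5 with the stated $r$. It also yields C.3, because $|H_{\gamma_n}(s)-H_{\gamma_0}(s)|\le C\|\gamma_n-\gamma_0\|e^{(\gamma_0+\varepsilon)_+s}$. Condition C.8 holds since $\|\gamma_n-\gamma_0\|=O(h)$ and $h^{p+1}=O(k^{-1/2})$.

(a) Put $z_n=A_0+A_1H_{\gamma_n}(\Lambda)$ and $\bar\sigma_n=A_1e^{\gamma_n\Lambda}$. Let $u_n$ be the Taylor polynomial of $z_n$ of degree $p$ at $t=0$. Then $\pi_n(0)=\pi$ and $a_n=A_1(x)\pi^{-\gamma_0}$.

The assumptions imply $\sqrt k(h\Lambda)^{p+1}\to0$. Hence $h\Lambda\to0$ and $\bar\sigma_n/a_n\to1$. Moreover, both $\bar\sigma_n/a_n$ and $\gamma_n$ are within $o(k^{-1/2})$ of $\mathcal P$.

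Consider the covariate derivatives of order $p+1$ of $A_0+A_1H_\gamma(\Lambda)$. If $\gamma_0\ge0$, they are $O(a_n\Lambda^{p+2})$ on the window, because $\int_0^\Lambda z^je^{\gamma z}dz\le\Lambda^{j+1}\max(1,e^{\gamma\Lambda})$. If $\gamma_0<0$, they converge uniformly near $x$ to those of $\zeta$. Therefore, uniformly on $T$,
$$\frac{\sqrt k(z_n-u_n)}{a_n}\to\begin{cases}0,&\gamma_0\ge0,\\ l_2\zeta^{[p+1]}/A_1(x),&\gamma_0<0.\end{cases}$$

From $u_n-z_n=\bar\sigma_nH_{\gamma_n}(\log(\pi/\pi_n))$ we see that $\pi_n$ is well defined and $\pi_n/\pi=1+O(k^{-1/2})$. Conditions C.2 and C.7 follow from $\sigma_n=\bar\sigma_n-\gamma_n(z_n-u_n)$ and, in the endpoint form, from $\omega_n=\zeta-u_n$. Proposition 1 gives C.6, and hence C.4.

(b) Here $\hat u=u_n\to\infty$ is constant, so C.4 and C.6 are trivial. Since $\sigma_n=\gamma_nu_n+A_1-\gamma_nA_0$, Taylor's formula gives $\sigma_n/a_n\to1$ and C.7 with the stated $b$. Finally, $\log\pi_n=-\gamma_n^{-1}\{\gamma_0\Lambda+o(1)\}$, so
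$$\log(\pi_n/\pi)=\Lambda(1-\gamma_0/\gamma_n)+o(1)\to l_3\gamma^{[1]}/\gamma_0$$
uniformly on $T$. This proves C.2. $\square$
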